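\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\thref}{\theta_{\mathrm{ref}}}
\newcommand{\pistar}{\pi^\star_\beta}
\newcommand{\KL}[2]{\mathrm{KL}(#1\|#2)}
\newcommand{\dist}[2]{D_{\mathrm{KL}}(#1\|#2)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\WIND}{\texttt{WIND}\xspace}

\title{Simpler WIND:\\ A Finite-Sample Guarantee by Counting Fixed Points}
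\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \WIND algorithm of Yang et al.\ aligns a language model by solving a regularized win rate game through repeated least-squares fits. Its main guarantee is a last-iterate, finite-sample bound, whose proof depends on a chain of results about uniformly stable learning. We give a short, self-contained proof that does not use uniform stability. The optimization part is one inner product. The statistical part is one second-moment computation, which counts the samples that reproduce themselves under an exponential tilt. The resulting bound has explicit constants and no logarithm of the sample size or of the number of rounds. We make explicit two conventions left implicit in the original statement: empirical minimizers are critical points, and the confidence logarithm is truncated from below. Examples show that the statement is false if either is simply dropped.
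\end{abstract}

\section{Introduction}

Aligning a language model with pairwise preferences can be posed as a game in which two policies compete for win rate while staying near a reference model \citep{munos2024,swamy2024}. \citet{yang2025} related this game to iterative best-of-$N$ distillation and proposed \WIND (win rate dominance) to solve it. In each round, \WIND draws two responses per prompt and regresses the logits on a noisy mirror descent target.

The main guarantee for \WIND \citep[Theorem~4]{yang2025} says that the last iterate approaches the equilibrium geometrically, up to the error of the judge and a statistical error $\widetilde O(M^{-1/2})$, where $M$ is the sample size per round. The model may be nonlinear, and its dimension does not enter the bound. The difficult step is to show, with high probability, that each regression has excess risk $\widetilde O(1/M)$ under a Polyak--\L{}ojasiewicz (PL) condition. The original proof imports this step from the theory of algorithmic stability. This leads us to ask:
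\begin{center}
\emph{Can the guarantee for \WIND, including its statistical step, be proved briefly from first principles?}
\end{center}

\subsection{Contributions}

We show that it can. The entire proof is Appendix~\ref{app:proofs}.
\begin{itemize}
\item We bound an exponential moment of the excess risk directly from the PL inequality (Lemma~\ref{lm:risk}). No stability theorem, symmetrization or concentration inequality is invoked.
\item We obtain the recursion for the policies from one inner product and Pinsker's inequality (Lemma~\ref{lm:step}). We need neither a variational inequality nor an expansion of likelihood ratios over past rounds.
\item We recover Theorem~4 of \citet{yang2025} with absolute constant $C_r=88$ (Theorem~\ref{thm:main}), under the two conventions of Remark~\ref{rmk:conventions}. Our bound also removes the factors $\log M$ and $\log T$, reduces the constant $C_1$, and does not use the PL condition for the population risk.
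\end{itemize}
The results of \citet{yang2025} on the limit of iterative best-of-$N$ are independent of this guarantee, and we do not revisit them.

\subsection{Related work}

\paragraph{The original analysis.}
\citet{yang2025} add error terms to the analysis of magnetic mirror descent by \citet{sokota2023}. Our Lemma~\ref{lm:step} is a condensed form of that argument. For the excess risk they combine three outside results: stability under PL \citep{charles2018}, a Bernstein condition \citep{kang2022}, and the theorem of \citet{klochkov2021}. The last rests on the multiscale moment inequality of \citet{bousquet2020}. The uniform stability theorem of \citet{charles2018} also requires the minimizers selected for neighboring samples to be compatible. We use none of these results and allow any selection.

\paragraph{Stability bounds without logarithms.}
The closest work to our proof is \citet{nguyen2026a}, who removed the logarithm from the inequality of \citet{bousquet2020}. Their central idea is to read the expectation of a product as the mean number of fixed points of a random map, and to bound that number through its second moment. We borrow this idea. They count on the Boolean cube, and reach general product spaces through the Poincar\'e and McDiarmid inequalities and a two-copy randomization. To get from there to \WIND, one would still need the stability and excess risk reductions listed above.

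\citet{nguyen2026b} prove excess risk bounds without $\log M$ under empirical quadratic growth, for arbitrary selections of minimizers. We therefore do not claim the rate in Lemma~\ref{lm:risk} as new. Their underlying inequality uses the Hoeffding decomposition, a weak-type estimate and interpolation. What we add is a way to count on the data space itself, so that the count already bounds the excess risk and the PL inequality already bounds the count. The intermediate reductions then disappear.

\paragraph{Tilting and coupling.}
Tilting the data distribution by the excess loss is a standard device for fast rates, and our inequality \eqref{eq:central} is the usual passage from a Bernstein condition to a central condition; see \citet{vanerven2015}. Coupling many distributions through shared exponential clocks is the Gumbel trick; see, for example, \citet{anari2024}.

\paragraph{Notation.}
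We write $[M]=\{1,\dots,M\}$ and let $\mathbf 1$ be the all-ones vector. Logarithms and ratios of vectors are entrywise, and $v\equiv v'$ means that $v-v'$ is a multiple of $\mathbf 1$. Proofs are collected in the appendix.

\section{Preliminaries}

\subsection{The regularized win rate game}

As in \citet{yang2025}, the prompt set $\gX$ and the response set $\gY$ are finite, and the prompt distribution $\rho$ has full support. A parameter $\theta\in\Theta$ gives logits $\phi_\theta(y|x)$ and a policy $\pi_\theta(y|x)\propto e^{\phi_\theta(y|x)}$. The reference policy is $\piref=\pi_{\thref}$, with $\thref\in\Theta$. We put $\dist{\pi}{\pi'}=\E_{x\sim\rho}\KL{\pi(\cdot|x)}{\pi'(\cdot|x)}$.

Preferences at $x$ are given by a matrix $P_x\in[0,1]^{\gY\times\gY}$ with $P_x+P_x^\top=\mathbf 1\mathbf 1^\top$. This includes the $\{0,\frac12,1\}$-valued matrices induced by a reward. For $\beta>0$, the equilibrium policy $\pistar$ is a regularized best response to itself:
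\[
\pistar\in\arg\max_\pi\ \E_{x\sim\rho}\ip{\pi(\cdot|x),P_x\pistar(\cdot|x)}-\beta\dist{\pi}{\piref}.
\]
The maximizer of a linear function minus a KL penalty is a Gibbs distribution, so this definition says
\begin{equation}\label{eq:gibbs}
\log\pistar(\cdot|x)\equiv\log\piref(\cdot|x)+\beta^{-1}P_x\pistar(\cdot|x).
\end{equation}
A solution exists by Brouwer's theorem. We use no other property of $\pistar$.

\subsection{\WIND with the squared risk}

The algorithm has access to a judge $\widehat P$ with error $\delta_P=\max_{x,y,y'}|\widehat P_x(y,y')-P_x(y,y')|$. For a learning rate $\eta\in(0,\beta]$, set
\begin{equation}\label{eq:qa}
q=\frac1{1+\beta\eta},\qquad a=\frac{\eta}{1+\beta\eta},\qquad\text{so that}\qquad 1-q=\beta a,\qquad a^2\le q(1-q).
\end{equation}
Write $\pi_t=\pi_{\theta_t}$. The regression target in round $t$ is
\[
\varphi_t(x,y,y')=q\,\phi_{\theta_t}(y|x)+(1-q)\,\phi_{\thref}(y|x)+a\widehat P_x(y,y')+Z_t(x),
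\]
where the shift $Z_t$ is fixed before that round's data are drawn. The algorithm \citep[Algorithm~3]{yang2025} draws $M$ independent triples from $\nu_t(x,y,y')=\rho(x)\pi_t(y|x)\pi_t(y'|x)$ and takes
\begin{equation}\label{eq:alg}
\theta_{t+1}\in\arg\min_{\theta\in\Theta}R_{t,M}(\theta),\qquad
R_{t,M}(\theta)=\frac1M\sum_{i=1}^M\big(\varphi_t(x_i,y_i,y_i')-\phi_\theta(y_i|x_i)\big)^2 .
\end{equation}
Ties may be broken by any rule. If the rule is randomized, we condition on its seed.

\section{Simpler WIND}

The analysis has two ingredients: {\bf (i)} a deterministic inequality for one policy update, and {\bf (ii)} an exponential moment bound for one regression.

\subsection{Inexact policy optimization}

In the first lemma, $p$, $u$ and $w$ stand for the equilibrium, the current policy and the next policy at a prompt $x$.

\begin{lm}[one inexact update]\label{lm:step}
Let $p,u,w$ be positive distributions on $\gY$, and let $\xi\in\R^{\gY}$ satisfy
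\begin{equation}\label{eq:update}
\log(w/p)\equiv q\log(u/p)+aP_x(u-p)+\xi .
\end{equation}
Then $\KL{p}{w}\le q\,\KL{p}{u}+\ip{\xi,w-p}$.
\end{lm}

\subsection{Excess risk by counting fixed points}

Let $\nu$ be a positive distribution on a finite set $\gZ$, and let $\ell:\gZ\times\Theta\to[0,C]$ be a loss with $\norm{\nabla_\theta\ell}_2\le L$. For each sample $S=(z_1,\dots,z_M)$, choose a minimizer $\theta_S$ of $R_S(\theta)=\frac1M\sum_i\ell(z_i,\theta)$ over $\Theta$. Given $\mu>0$, call $S$ \emph{regular} if
\begin{equation}\label{eq:regular}
\nabla R_S(\theta_S)=0\qquad\text{and}\qquad
\tfrac12\norm{\nabla R_S(\theta)}_2^2\ge\mu\big(R_S(\theta)-R_S(\theta_S)\big)\quad\text{for all }\theta\in\Theta.
\end{equation}

\begin{lm}[exponential moment of the excess risk]\label{lm:risk}
Fix $\theta^\star\in\Theta$, and put $f_\theta=\ell(\cdot,\theta)-\ell(\cdot,\theta^\star)$ and $\gE(\theta)=\E_\nu f_\theta$. Suppose that $\E_\nu f_\theta^2\le4C\,\gE(\theta)$ for all $\theta\in\Theta$. Then
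\begin{equation}\label{eq:mgf}
\E_{S\sim\nu^M}\Big[1_{\{S\text{ regular}\}}\,e^{\lambda M\gE(\theta_S)/2}\Big]\le2,
\qquad\text{where}\quad\lambda=\frac1{8C+44L^2/\mu}.
\end{equation}
\end{lm}

The idea is to let each sample $S$ generate a new sample from $\nu$ tilted by the loss of $\theta_S$, using the same randomness for all $S$. The mean number of regular samples that regenerate themselves dominates the left side of \eqref{eq:mgf}. The PL inequality shows that, once one sample regenerates itself, at most one other is expected to do so.

\subsection{Convergence analysis}

We use the four assumptions of \citet{yang2025}, with the same constants. Each is required for all rounds and all outcomes of the sampling.

\begin{asmp}[expressive power]\label{asmp:real}
Some $\theta_{t+1}^\star\in\Theta$ has logits $\psi_t(x,y)\coloneqq\E_{y'\sim\pi_t(\cdot|x)}\varphi_t(x,y,y')$.
\end{asmp}

\begin{asmp}[differentiability and boundedness]\label{asmp:bdd}
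The set $\Theta$ is compact and the logits are differentiable in $\theta$. The constants $L_0,L,C>0$ are uniform bounds
\[
|\phi_\theta-\phi_{\theta'}|\le L_0,\qquad
\norm{\nabla_\theta(\varphi_t-\phi_\theta)^2}_2\le L,\qquad
(\varphi_t-\phi_\theta)^2\le C\qquad(\theta,\theta'\in\Theta).
\]
\end{asmp}

\begin{asmp}[concentrability]\label{asmp:conc}
For every $x$ and $\pi\in\{\pistar,\pi_{t+1}\}$, we have $\sum_y\pi(y|x)^2/\piref(y|x)\le C_\pi$.
\end{asmp}

\begin{asmp}[PL condition]\label{asmp:PL}
The empirical risk $R_{t,M}$, with its minimizer $\theta_{t+1}$, is $\mu$-PL in the sense of \eqref{eq:regular}.
\end{asmp}

\begin{thm}[convergence of \WIND]\label{thm:main}
Run \eqref{eq:alg} from $\theta_0=\thref$ with $\eta\in(0,\beta]$, and let Assumptions~\ref{asmp:real}--\ref{asmp:PL} hold. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
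\dist{\pistar}{\pi_T}\le q^T\dist{\pistar}{\pi_0}+\frac{2\delta_P}{\beta}
+\frac{2}{1-q}\sqrt{e^{2L_0}C_\pi\,\frac{16C+88L^2/\mu}{M}\,\log\frac2\delta}.
\end{equation}
In particular, for $M\ge2$ the bound of \citet[Theorem~4]{yang2025} holds with $C_r=88$:
\begin{align}
\dist{\pistar}{\pi_T}&\le\Big(\frac1{1+\beta\eta}\Big)^T\dist{\pistar}{\pi_0}+\frac{2\delta_P}{\beta}\notag\\
&\quad+\frac{2(1+\beta\eta)}{\beta\eta}\sqrt{C_1C_r\log\frac T\delta}\,\sqrt{\frac{2L^2\log M}{\mu(M-1)}+\frac{C+2L^2/\mu}{M}}.\label{eq:original}
\end{align}
Here $C_1=\exp\big(\frac2\beta(\delta_P+\frac{1+\beta\eta}{\eta}L_0+1)\big)C_\pi$, and $\log(T/\delta)$ is read as $1$ if $T=1$ and $\delta>1/2$.
\end{thm}

\begin{rmk}[two conventions]\label{rmk:conventions}
Two points above are not spelled out by \citet{yang2025}.

First, \eqref{eq:regular} takes the minimizer to be a critical point. This is automatic under the usual definition of the PL condition, which refers to the unconstrained minimum \citep{karimi2016}. It is also automatic for minimizers interior to $\Theta$.

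Second, the logarithm is truncated when $T/\delta<2$. That logarithm comes from \citet{klochkov2021}, who define $\log x$ to mean $\max\{\log x,1\}$.

Appendix~\ref{app:examples} shows that \eqref{eq:original} is false, for every absolute constant $C_r$, if either convention is simply dropped.
\end{rmk}

\begin{rmk}[boundary minimizers]
Condition \eqref{eq:regular} is used only to obtain \eqref{eq:gap} below. Boundary minimizers are therefore also covered if $\Theta$ is convex and each $R_S$ has quadratic growth, $R_S(\theta)-\min R_S\ge\frac\mu2\operatorname{dist}(\theta,\arg\min R_S)^2$, as for strongly convex linear models. Indeed, if $S,S'$ differ in $d$ positions, then $R_S-R_{S'}$ is $(2Ld/M)$-Lipschitz. Comparing $\theta_{S'}$ with the nearest minimizer of $R_S$ shows that $g=R_S(\theta_{S'})-\min R_S$ satisfies $g\le(2Ld/M)\sqrt{2g/\mu}$. This gives the bound in \eqref{eq:gap} with $\mu/4$ in place of $\mu$, which changes only $C_r$.
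\end{rmk}

\begin{rmk}[PL only on the observed samples]
Lemma~\ref{lm:risk} asks nothing of irregular samples. Keeping its indicator in Step~3 of Appendix~\ref{app:main} gives a statement that does not need Assumption~\ref{asmp:PL}: the probability that all $T$ observed samples are regular and \eqref{eq:main} fails is at most $\delta$.
\end{rmk}

\section{Conclusion}

The finite-sample guarantee for \WIND follows from an inner product and a count of fixed points. Counting with tilted data distributions replaces the whole passage through uniform stability, and it gives a sharper bound. Lemma~\ref{lm:risk} uses the squared loss only through a variance inequality, so it may also help in analyzing the KL and noise-contrastive variants of \WIND.

\begin{thebibliography}{99}\small

\bibitem[Anari et~al.(2024)]{anari2024}
N.~Anari, R.~Gao, and A.~Rubinstein. Parallel sampling via counting. arXiv:2408.09442, 2024.

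\bibitem[Bousquet et~al.(2020)]{bousquet2020}
O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{COLT}, 2020.

\bibitem[Charles and Papailiopoulos(2018)]{charles2018}
Z.~Charles and D.~Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. In \emph{ICML}, 2018. arXiv:1710.08402.

\bibitem[Kang et~al.(2022)]{kang2022}
Y.~Kang, Y.~Liu, J.~Li, and W.~Wang. Sharper utility bounds for differentially private models. arXiv:2204.10536, 2022.

\bibitem[Karimi et~al.(2016)]{karimi2016}
H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. In \emph{ECML PKDD}, 2016.

\bibitem[Klochkov and Zhivotovskiy(2021)]{klochkov2021}
Y.~Klochkov and N.~Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In \emph{NeurIPS}, 2021. arXiv:2103.12024.

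\bibitem[Munos et~al.(2024)]{munos2024}
R.~Munos et~al. Nash learning from human feedback. In \emph{ICML}, 2024.

\bibitem[Nguyen-Cung and Nguyen(2026a)]{nguyen2026a}
T.~Nguyen-Cung and B.~T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

\bibitem[Nguyen-Cung and Nguyen(2026b)]{nguyen2026b}
T.~Nguyen-Cung and B.~T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

\bibitem[Sokota et~al.(2023)]{sokota2023}
S.~Sokota et~al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. In \emph{ICLR}, 2023.

\bibitem[Swamy et~al.(2024)]{swamy2024}
G.~Swamy, C.~Dann, R.~Kidambi, Z.~S. Wu, and A.~Agarwal. A minimaximalist approach to reinforcement learning from human feedback. In \emph{ICML}, 2024.

\bibitem[van Erven et~al.(2015)]{vanerven2015}
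T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson. Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Yang et~al.(2025)]{yang2025}
T.~Yang, J.~Mei, H.~Dai, Z.~Wen, S.~Cen, D.~Schuurmans, Y.~Chi, and B.~Dai. Faster WIND: Accelerating iterative best-of-$N$ distillation for LLM alignment. In \emph{AISTATS}, PMLR 258:4537--4545, 2025. arXiv:2410.20727.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lm:step}}

Take the inner product of \eqref{eq:update} with $w-p$. Multiples of $\mathbf 1$ drop out, and $\ip{w-p,P_x(w-p)}=0$ because $P_x+P_x^\top=\mathbf 1\mathbf 1^\top$. Hence
\[
\KL pw+\KL wp=q\big[\KL pu+\KL wp-\KL wu\big]+a\ip{w-p,P_x(u-w)}+\ip{\xi,w-p}.
\]
The entries of $P_x$ lie in $[0,1]$. Pinsker's inequality and $a^2\le q(1-q)$ therefore give
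\begin{align*}
a\ip{w-p,P_x(u-w)}\le a\norm{w-p}_1\norm{w-u}_1&\le2\sqrt{(1-q)\KL wp\cdot q\,\KL wu}\\
&\le(1-q)\KL wp+q\,\KL wu .
\end{align*}
Substituting this into the identity proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lm:risk}}

Throughout, $S=(z_i)$ and $S'=(z_i')$ range over regular samples, and $K=L^2/\mu$.

\paragraph{Step 1: bound the moment by a count.}
We have $|\lambda f_\theta|\le\lambda C\le1/8$, and $e^{-s}\le1-s+s^2$ for $|s|\le1$. Thus
\begin{equation}\label{eq:central}
\E_\nu e^{-\lambda f_\theta}\le1-\lambda\gE(\theta)+4C\lambda^2\gE(\theta)\le e^{-\lambda\gE(\theta)/2}.
\end{equation}
Define the tilted distribution $Q_S(z)=\nu(z)e^{-\lambda f_{\theta_S}(z)}/\E_\nu e^{-\lambda f_{\theta_S}}$.

Let $X_{i,z}$, for $i\in[M]$ and $z\in\gZ$, be independent exponential variables of mean one. Say that $z$ \emph{wins race $i$ under $S$} if it minimizes $X_{i,z}/Q_S(z)$. This has probability $Q_S(z)$. Let $A_S$ be the event that $z_i$ wins race $i$ under $S$ for every $i$, and let $N=\sum_S1_{A_S}$.

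Since $\theta_S$ minimizes $R_S$, we have $\sum_if_{\theta_S}(z_i)\le0$. Together with \eqref{eq:central}, this gives
\[
\E N=\sum_S\prod_{i=1}^MQ_S(z_i)\ge\sum_S\nu^M(S)\,e^{\lambda M\gE(\theta_S)/2}.
\]
It remains to show that $\E N\le2$.

\paragraph{Step 2: compare two samples.}
Suppose that $S$ and $S'$ differ exactly on a set $J$ of $d\ge1$ positions. By \eqref{eq:regular},
\begin{equation}\label{eq:gap}
R_S(\theta_{S'})-R_S(\theta_S)\le\frac1{2\mu}\norm{\nabla R_S(\theta_{S'})-\nabla R_{S'}(\theta_{S'})}_2^2\le\frac{2Kd^2}{M^2}.
\end{equation}
Put
\[
\Delta_i=\log\frac{Q_S(z_i)\,Q_{S'}(z_i')}{Q_{S'}(z_i)\,Q_S(z_i')}
=\lambda\big[\ell(z_i,\theta_{S'})-\ell(z_i,\theta_S)+\ell(z_i',\theta_S)-\ell(z_i',\theta_{S'})\big].
\]
Then $\Delta_i\le2\lambda C\le1/4$, and $\Delta_i=0$ for $i\notin J$. Adding \eqref{eq:gap} to the same inequality with $S$ and $S'$ exchanged yields
\begin{equation}\label{eq:sum}
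\sum_{i\in J}\Delta_i\le\frac{4\lambda Kd^2}{M}.
\end{equation}

Fix $i\in J$ and write $\tau_z=X_{i,z}/Q_S(z)$. On $A_S\cap A_{S'}$, race $i$ is won by $z_i$ under $S$ and by $z_i'$ under $S'$, so
\begin{equation}\label{eq:close}
0\le\tau_{z_i'}-\tau_{z_i}\le(e^{\Delta_i}-1)\,\tau_{z_i}.
\end{equation}
If some $\Delta_i$ is negative, then $\PP(A_{S'}\mid A_S)=0$. Suppose that none is. Given $A_S$, the races remain independent. In race $i$, the winning time $\tau_{z_i}$ is exponential with rate $\sum_zQ_S(z)=1$. By memorylessness, the lag $\tau_{z_i'}-\tau_{z_i}$ is an independent exponential variable with rate $Q_S(z_i')$. Its density is at most $Q_S(z_i')$, so \eqref{eq:close} has conditional probability at most $(e^{\Delta_i}-1)Q_S(z_i')\le2\Delta_iQ_S(z_i')$.

Multiply over $i\in J$, and bound $\prod_{i\in J}\Delta_i$ by the AM--GM inequality and \eqref{eq:sum}. In all cases,
\begin{equation}\label{eq:pair}
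\PP(A_{S'}\mid A_S)\le\Big(\frac{8\lambda Kd}{M}\Big)^d\prod_{i\in J}Q_S(z_i').
\end{equation}

\paragraph{Step 3: take the second moment.}
For fixed $S$ and $J$, the products $\prod_{i\in J}Q_S(z_i')$ sum to at most one over $S'$. There are $\binom Md\le(eM/d)^d$ sets $J$ of size $d$, and $8e\lambda K\le8e/44<1/2$. Hence \eqref{eq:pair} gives
\[
\E[N\mid A_S]\le1+\sum_{d\ge1}(8e\lambda K)^d\le2 .
\]
Therefore $(\E N)^2\le\E N^2=\sum_S\PP(A_S)\,\E[N\mid A_S]\le2\,\E N$, and so $\E N\le2$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $D_t=\dist{\pistar}{\pi_t}$. Denote the regression error by $h_t(x,y)=\phi_{\theta_{t+1}}(y|x)-\psi_t(x,y)$, and put $\varepsilon_t=\E_{\nu_t}h_t^2$.

\paragraph{Step 1: bound the regression error.}
Condition on the rounds before $t$. Take $\nu=\nu_t$, $\ell=(\varphi_t-\phi_\theta)^2$ and $\theta^\star=\theta_{t+1}^\star$. By Assumption~\ref{asmp:real},
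\[
f_\theta=(\phi_\theta-\psi_t)\big[(\phi_\theta-\varphi_t)+(\psi_t-\varphi_t)\big].
\]
The bracket has absolute value at most $2\sqrt C$, and its mean given $(x,y)$ is $\phi_\theta-\psi_t$. Hence $\gE(\theta)=\E_{\nu_t}(\phi_\theta-\psi_t)^2$ and $\E_{\nu_t}f_\theta^2\le4C\gE(\theta)$. Every sample is regular by Assumption~\ref{asmp:PL}, so Lemma~\ref{lm:risk} gives
\begin{equation}\label{eq:round}
\E\,e^{\lambda M\varepsilon_t/2}\le2 .
\end{equation}

\paragraph{Step 2: derive the recursion.}
Fix $x$, and let $p,u,w$ be $\pistar,\pi_t,\pi_{t+1}$ at $x$. The definition of $h_t$, and \eqref{eq:gibbs} multiplied by $1-q=\beta a$, give
\begin{align*}
\log w&\equiv q\log u+(1-q)\log\piref(\cdot|x)+a\widehat P_xu+h_t(x,\cdot),\\
\log p&\equiv q\log p+(1-q)\log\piref(\cdot|x)+aP_xp .
\end{align*}
Their difference is \eqref{eq:update} with $\xi=a(\widehat P_x-P_x)u+h_t(x,\cdot)$. The first summand contributes at most $2a\delta_P$ to $\ip{\xi,w-p}$.

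For the second summand, note that the logits of $\piref$ and $\pi_t$ differ by at most $L_0$, so $\piref\le e^{2L_0}\pi_t$. By Cauchy--Schwarz and Assumption~\ref{asmp:conc}, each $\pi\in\{\pistar,\pi_{t+1}\}$ satisfies
\[
\E_{x\sim\rho,\,y\sim\pi(\cdot|x)}|h_t|\le\sqrt{C_\pi\,\E_{x\sim\rho,\,y\sim\piref(\cdot|x)}h_t^2}\le\sqrt{e^{2L_0}C_\pi\varepsilon_t}.
\]
Averaging Lemma~\ref{lm:step} over $x$ now yields
\begin{equation}\label{eq:rec}
D_{t+1}\le qD_t+2a\delta_P+2\sqrt{e^{2L_0}C_\pi\varepsilon_t}.
\end{equation}

\paragraph{Step 3: sum over the rounds.}
For $0\le t<T$, let $\omega_t=(1-q)q^{T-1-t}$, and put $\bar\varepsilon=\sum_t\omega_t\varepsilon_t$. The weights sum to $1-q^T\le1$, so $\sum_t\omega_t\sqrt{\varepsilon_t}\le\sqrt{\bar\varepsilon}$. Iterating \eqref{eq:rec} gives
\[
D_T\le q^TD_0+\frac{2\delta_P}{\beta}+\frac2{1-q}\sqrt{e^{2L_0}C_\pi\bar\varepsilon}.
\]
By convexity and \eqref{eq:round}, $\E\,e^{\lambda M\bar\varepsilon/2}\le q^T+\sum_t\omega_t\,\E\,e^{\lambda M\varepsilon_t/2}\le2$. Markov's inequality shows that $\bar\varepsilon\le\frac{2}{\lambda M}\log\frac2\delta$ with probability at least $1-\delta$. This proves \eqref{eq:main}.

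Finally, \eqref{eq:original} follows from $e^{2L_0}C_\pi\le C_1$, from $16C+88L^2/\mu\le44(C+2L^2/\mu)$, and from $\log(2/\delta)\le2\log(T/\delta)$. The last inequality holds when $T/\delta\ge2$, and it holds in the remaining case by the stated convention.\qed

\section{Why the Two Conventions Are Needed}\label{app:examples}

These examples support Remark~\ref{rmk:conventions}. They play no part in the proof.

\paragraph{Minimizers that are not critical points.}
We construct an instance that meets every assumption except $\nabla R_S(\theta_S)=0$. It satisfies the PL inequality for the population risk and for every empirical risk.

Let $M\ge10$ and $\beta=\eta=M$, so that $a<1/M$ and $q\le a/10$. Take $M^2$ equally likely prompts, $\gY=\{\pm1\}$, reference logits zero, and $P_x(y,y')=1/2$. Then $\pistar$ is uniform. Let $\widehat P_x(y,y')=(1+y')/2$ and $Z_t=-a/2$, so that $\delta_P=1/2$ and $\varphi_t=q\phi_{\theta_t}+ay'/2$. The set $\Theta\subset\R^{\gX\times\gY}$ has two parts.
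\begin{itemize}
\item The first is the box $\norm\theta_\infty\le0.3a^2$, near which $\phi_\theta(y|x)=\theta_{x,y}/a$.
\item The second has one isolated point for each logit table that takes values in $\{\pm0.6a\}$ on some $M$ prompts and equals $y/2$ on the others. At these points we prescribe $\nabla\phi_\theta(y|x)=v/\phi_\theta(y|x)$ for a fixed unit vector $v$. Bump functions give a smooth model with these values and gradients.
\end{itemize}
All logits lie in $[-\frac12,\frac12]$. Hence $|\varphi_t|\le0.55a$ and $|\psi_t|\le\frac q2+\frac a2\tanh\frac12<0.3a$, so the box realizes $\psi_t$. We may take $L_0=C=1$, $L=4$ and $C_\pi=2$, which gives $C_1\le2e^3$.

The PL inequalities hold with $\mu=1/72$. At an isolated point, each loss gradient equals $2(1-\varphi_t/\phi_\theta)v$, with coefficient at least $1/6$, while every risk lies in $[0,1]$. On the box, write either risk as a constant plus $\sum_{x,y}m_{x,y}(\phi_\theta(y|x)-b_{x,y})^2$. Each nonzero weight $m_{x,y}$ is at least $1/(4M^2)$, so the PL inequality holds there with constant $2/(4M^2a^2)\ge1/2$.

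With probability above $1/2$, the $M$ prompts of the first round are distinct. Some isolated point then has empirical risk $(0.1a)^2$, while every point of the box has empirical risk at least $(0.2a)^2$. So every minimizer is isolated, and
\[
\dist{\pistar}{\pi_1}\ge(1-1/M)\log\cosh\tfrac12>0.1 .
\]
However, for $T=1$ and $\delta=1/4$, the right side of \eqref{eq:original} tends to zero as $M\to\infty$.

\paragraph{The logarithm without truncation.}
Take one prompt, $\gY=\{\pm1\}$, and $\widehat P(y,y')=P(y,y')=\frac12+\frac{y-y'}4$. Let $\phi_\theta(y)=\theta y$ on $\Theta=[-1,1]$, with $\thref=0$ and $Z_t=-\frac a2+\frac a4\E_{y'\sim\pi_t}y'$. For $\beta=\eta\ge1$, all assumptions hold, with $\mu=2$ and interior minimizers. The equilibrium has parameter $1/(4\beta)$.

For $M=3$, every sample gives $\theta_1\in\{0,a/6,a/3,a/2\}$. As $\beta\to\infty$ we have $a\sim1/\beta$, so $\dist{\pistar}{\pi_1}$ has order $\beta^{-2}$ for every sample, whereas $q\dist{\pistar}{\pi_0}$ has order $\beta^{-4}$. Fix a large $\beta$, take $T=1$, and let $\delta\to1$. Without truncation, the right side of \eqref{eq:original} tends to $q\dist{\pistar}{\pi_0}$, so the bound eventually fails for every sample.

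\end{document}
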